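# Inverse Problem for Super-linearization with Rational Observables: A Nested Formula of Bounded Degree for Every Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse problem for super-linearization asks for all maps $p$ such that $(x,p(x))$ evolves by a prescribed linear system $\dot z=Mz$. Yin and Chen solved it for one polynomial observable and a diagonalizable state block. We determine the form of all rational solutions, and hence of all polynomial ones, for every $M$ and any number of observables. Each solution has bounded degree in $x$, with coefficients that are polynomials in at most $n=\dim x$ first integrals. Each of these integrals has bounded degree in $x$, with coefficients that are polynomials in the preceding ones. The bound depends only on $M$. Conversely, such an expression is a solution whenever its coefficients satisfy a fixed semialgebraic condition containing no derivatives. The proof rests on a degree bound for first integrals of rational vector fields that depends only on the dimension and on the degree of the Zariski closure of a generic trajectory.

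## 1 Introduction

A super-linearization of a system $\dot x=f(x)$ in $\mathbb R^n$ appends $m$ observables $p(x)$ to the state so that $z=(x,p(x))$ obeys a linear equation $\dot z=Mz$. Yin and Chen [1] proposed to fix $M$ and ask for all $p$. They answered the question for $m=1$ when the leading block of $M$ is diagonalizable. In their answer, the nonlinear part of $p$ is a sum of finitely many fixed monomials, each multiplied by an arbitrary polynomial in finitely many fixed first integrals.

Thus, in their case, solutions have unbounded degree for one reason only: a constant can be replaced by a function of conserved quantities. We prove that this is the only reason for every $M$, provided that the replacement may be repeated, up to $n$ times, and that denominators are allowed.

### 1.1 Problem Formulation

Partition $M\in\mathbb R^{(n+m)\times(n+m)}$ as
$$
M=\begin{bmatrix}A&b\\ c^\top&d\end{bmatrix},\qquad A\in\mathbb R^{n\times n}.
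$$
The following definition is that of [1], applied to rational maps.

**Definition 1.** A map $p\in\mathbb R(x)^m$ is **compatible with** $M$ if
$$
\frac{\partial p}{\partial x}\,f(x)=c^\top x+d\,p(x),\qquad\text{where } f(x):=Ax+b\,p(x). \tag{1}
$$

For polynomial $p$, this says that $(M,p)$ is a strong super-linearization of $f$.

**Problem 1** ([1], for polynomial maps). Describe all maps compatible with a given $M$.

Equation (1) is a quasilinear system of partial differential equations. It says that the graph of $p$ is invariant under $e^{tM}$. Invariant varieties are easy to produce, since any union of orbits is invariant. The difficulty is to understand how one of very high degree can be a graph over the $x$-space.

### 1.2 Motivating Examples

Two features of the solution in [1] are lost when $m>1$.

**Example 1 (One layer of first integrals is not enough).** Let $n=4$ and $m=2$, and let $M$ describe
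$$
\dot x_1=0,\quad \dot x_2=p_1,\quad \dot x_3=p_2,\quad \dot x_4=x_4,\quad \dot p_1=p_1,\quad \dot p_2=p_2 .
$$
For arbitrary polynomials $\varphi$ and $\psi$, put
$$
h_1=x_1,\qquad h_2=x_2-x_4\varphi(h_1),\qquad h_3=x_3-x_4\psi(h_1,h_2).
$$
Then $p=\big(x_4\varphi(h_1),\,x_4\psi(h_1,h_2)\big)$ is compatible. In the polynomial coordinates $(h_1,h_2,h_3,x_4)$ the vector field is $x_4\,\partial/\partial x_4$. Hence the numerator and denominator of a rational first integral in lowest terms are themselves first integrals.

Take $\varphi=h_1^\nu$ and $\psi=h_2^\nu$. A polynomial first integral $P$ satisfies
$$
x_1^\nu\,\partial_2P+h_2^\nu\,\partial_3P+\partial_4P=0 .
$$
If $\deg P\le\nu$, comparing degrees gives $\partial_3P=0$, and then $\partial_2P=\partial_4P=0$. So all first integrals of degree at most $\nu$ are functions of $x_1$, while $p_2$ has degree $\nu+1$ in the other variables. Note, however, that $h_2$ has degree one once $h_1$ is treated as a constant.

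**Example 2 (There need not be a linear factor).** In [1], the nonlinear part of $p$ depends only on the uncontrollable coordinates of $(A,b)$. Now let $M$ describe
$$
\dot x_1=p_1,\quad \dot x_2=p_2,\quad \dot p_1=0,\quad \dot p_2=p_3,\quad \dot p_3=0 .
$$
The pair $(A,b)$ is controllable. Yet, with $h=x_2+x_1^2$, the map
$$
p=\big(\varphi(h),\,-2x_1\varphi(h),\,-2\varphi(h)^2\big)
$$
is compatible for every polynomial $\varphi$. The vector field obtained from $\varphi(h)=h$ appears in [4]. It has no nonconstant affine eigenfunction.

### 1.3 Literature Review

The closest work is [1]. On the forward problem, Belabbas [2] gave a canonical form for balanced super-linearizations with one visible observable. Belabbas and Chen [3] gave a graph-theoretic sufficient condition for super-linearizability, and Harshana and Belabbas [4] studied polynomial changes of variables.

One instance of Problem 1 is classical. For $M=\left[\begin{smallmatrix}0&I_n\\0&0\end{smallmatrix}\right]$, equation (1) reads $\frac{\partial p}{\partial x}p=0$. This is the equation of Gordan and Noether [5], and the maps $x+p(x)$ are called quasi-translations. De Bondt [6] classifies them for $n\le3$ and gives examples with $n=4$ that have no linear invariant.

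Our main step concerns first integrals. Their existence for foliations with algebraic leaves is treated in [7, 8]. Work on the Poincaré problem, such as [9], bounds their degree in terms of the degree of the foliation and further data. Bounds for invariants of group actions, such as [10], involve the degree of the action. In Problem 1, neither the vector field nor its flow has bounded degree. We are not aware of an earlier bound that is independent of both, apart from the elementary case in which the trajectory closures are hypersurfaces.

The proof combines two known techniques. One replaces a divisor of large degree by an adjoint linear system of small degree, as in Esnault and Viehweg [11]. The other is the differentiation and gap argument of Ein, Küchle and Lazarsfeld [12], which Hwang and Keum [13] used to construct fibrations. The form of our statement is similar in spirit to Zannier's description of composite lacunary polynomials [14].

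**Notations.** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $K:=\mathbb F(x_1,\dots,x_n)$. For $f\in K^n$, let $D:=\sum_i f_i\,\partial/\partial x_i$. The field of **first integrals** is $\mathcal I:=\{h\in K: Dh=0\}$. It is algebraically closed in $K$.

Let $k$ be a field with $\mathbb F\subseteq k\subseteq K$. An element of $K$ has **degree at most $\beta$ over $k$** if it equals $P(x)/Q(x)$, where $P,Q$ are polynomials of degree at most $\beta$ with coefficients in $k$ and $Q(x)\ne0$. We write $Y_k\subseteq\mathbb A^n_k$ for the variety with coordinate ring $k[x]\subseteq K$. It is the generic common level set of the functions in $k$. Its dimension is $r_k$, and $\delta_k$ is the degree of its projective closure. In particular, $Y_{\mathcal I}$ is the Zariski closure of the generic trajectory of $f$.

## 2 Main Result

Let $G_M$ be the Zariski closure of $\{e^{tM}:t\in\mathbb R\}$ in the space of complex matrices, and let $\delta(M)$ be its degree. For example, $\delta(M)=\nu$ if $M^{\nu+1}=0\ne M^\nu$ with $\nu\ge1$. In Examples 1 and 2, $\delta(M)$ equals $1$ and $2$, respectively.

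Fix an integer $\beta\ge1$. The general rational function of degree $\beta$ is
$$
R(x;a):=\frac{\sum_{|\gamma|\le\beta}a'_\gamma x^\gamma}{\sum_{|\gamma|\le\beta}a''_\gamma x^\gamma},\qquad a=(a',a'')\in\mathbb R^\kappa,\quad \kappa=2\binom{n+\beta}{n}.
$$

Let $0\le s\le n$. Let $F=(F_1,\dots,F_{s+m})$ be a tuple of polynomial maps $\mathbb R^s\to\mathbb R^\kappa$, of any degree, such that $F_j(u)$ depends only on $u_1,\dots,u_{j-1}$ for $j\le s$. Define successively
$$
\begin{aligned}
h_j(x)&=R\big(x;F_j(h_1(x),\dots,h_{j-1}(x))\big), && j=1,\dots,s,\\
p_i(x)&=R\big(x;F_{s+i}(h_1(x),\dots,h_s(x))\big), && i=1,\dots,m.
\end{aligned}\tag{2}
$$
We call $F$ **admissible** if no denominator in (2) vanishes identically.

Next we treat the coefficients as constants. For $a=(a_1,\dots,a_{s+m})$, put
$$
P(x;a):=\big(R(x;a_{s+i})\big)_{i=1}^m,\qquad f(x;a):=Ax+bP(x;a),
$$
and consider the equations
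$$
\frac{\partial R(x;a_j)}{\partial x}f(x;a)=0\quad(j\le s),\qquad 
\frac{\partial P(x;a)}{\partial x}f(x;a)=c^\top x+dP(x;a). \tag{3}
$$
These are explicit rational equations in $(x,a)$. For $u\in\mathbb R^s$, let $\mathcal L(u,a)$ be the set of $x\in\mathbb R^n$ at which all $s+m$ denominators are nonzero and $R(x;a_j)=u_j$ for $j\le s$. Define
$$
\mathcal S_s:=\{(u,a): \text{(3) holds at every } x\in\mathcal L(u,a)\}.
$$
By the Tarski–Seidenberg theorem, $\mathcal S_s$ is semialgebraic. It depends only on $M$, $\beta$ and $s$.

**Theorem 1.** *For every $n\geq 1$ there is an integer $C(n)$ with the following property. Let $m\ge1$, let $M\in\mathbb R^{(n+m)\times(n+m)}$ be arbitrary, and put*
$$
\beta:=(2\delta(M))^{C(n)}.
$$
*A rational map $p$ is compatible with $M$ if and only if there exist $s\le n$ and an admissible $F$ such that:*

1. *$p$ is given by (2);*
2. *$(u,F(u))\in\mathcal S_s$ for every $u\in\mathbb R^s$.*

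*If $p$ is compatible, then $h_1,\dots,h_s$ can be chosen to be a maximal algebraically independent family of first integrals of $f=Ax+bp$.*

The substance of Theorem 1 is that one $\beta$ serves for all solutions. This comes from the next result, which does not involve $M$.

**Theorem 2.** *For every $n\geq1$ there is an integer $C_0(n)$ with the following property. Let $f$ be a rational vector field on $\mathbb F^n$, of any degree. Then $\mathcal I$ has a transcendence basis $h_1,\dots,h_s$ over $\mathbb F$ such that each $h_j$ has degree at most $(2\delta_{\mathcal I})^{C_0(n)}$ over $\mathbb F(h_1,\dots,h_{j-1})$.*

*In particular, if $f$ has a nonconstant rational first integral, then it has one of degree at most $(2\delta_{\mathcal I})^{C_0(n)}$.*

Example 1 shows that the degrees of the later $h_j$ over $\mathbb F$ cannot be bounded in this way. The following consequence replaces the linear eigenfunctions and invariants that are missing in Example 2 and in [6].

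**Corollary 3.**

1. *Let $p$ be a polynomial map compatible with $M$, and let $\beta$ be as in Theorem 1. Then $\deg p\le\beta$, or $f$ has a nonconstant real polynomial eigenfunction ($D\phi=\lambda\phi$ with $\lambda\in\mathbb R$) of degree at most $\beta$.*
2. *For $n\ge2$, every polynomial quasi-translation of $\mathbb C^n$ has a nonconstant invariant polynomial of degree at most $2^{C_0(n)}$.*

**Remark 1.** Theorem 1 eliminates the differential equation from Problem 1. What remains is a pointwise condition on finitely many polynomials $F_j$, in which none of their derivatives appears. The polynomial solutions are those for which the denominators in (2) cancel. The theorem does not decide whether a solution exists, and it does not parametrize the tuples $F$ satisfying item 2. In the case treated in [1], the description given there is more explicit.

**Remark 2.** The exponent $C(n)$ does not depend on $m$. It can be computed from the proof, but it is large. Polynomial growth in $\delta(M)$ cannot be avoided. Indeed, take $n=m=1$ and $M=\operatorname{diag}(1,\nu)$. Then $\delta(M)=\nu$, the map $p=x^\nu$ is compatible, and all first integrals are constant. So $\beta\ge\nu$ is necessary.

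**Example 3.** Take $M$ from Example 2 and $s=1$. Restrict attention to coefficients for which
$$
R(x;a_1)=x_2+x_1^2,\qquad P(x;a)=(\alpha_1,\ \alpha_2+\alpha_3x_1,\ \alpha_4).
$$
Then $\mathcal L(u,a)$ is the parabola $x_2+x_1^2=u$, and (3) becomes
$$
\alpha_2+(2\alpha_1+\alpha_3)x_1=0,\qquad \alpha_1\alpha_3=\alpha_4 .
$$
This part of $\mathcal S_1$ is therefore given by $\alpha_2=0$, $\alpha_3=-2\alpha_1$ and $\alpha_4=-2\alpha_1^2$. Setting $\alpha_1=\varphi(u)$ recovers the family in Example 2.

## 3 Proofs of the Main Results

We first identify the meaning of item 2 of Theorem 1.

**Lemma 1.** *Let $F$ be admissible, and let $h,p$ be given by (2). Then item 2 holds if and only if $p$ is compatible and every $h_j$ is a first integral of $f=Ax+bp$.*

*Proof.* Let $x_0\in\mathcal L(u,F(u))$. By induction on $j$, the expressions (2) are regular at $x_0$, and $h(x_0)=u$. At $x_0$, the chain rule gives
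$$
Dh_j=\frac{\partial R}{\partial x}(x_0;F_j(u))\,f(x_0)+\sum_{i<j}\frac{\partial R(x_0;F_j(u))}{\partial u_i}\,Dh_i .
$$
The same formula holds for the entries of $Dp$, with the sum taken over all $i\le s$. By induction on $j$ again, (3) holds at $(x_0,F(u))$ if and only if $Dh=0$ and (1) hold at $x_0$.

This proves the "if" part. For the converse, every $x_0$ in a dense open subset of $\mathbb R^n$ lies in $\mathcal L(u,F(u))$ for $u=h(x_0)$. ∎

Lemma 1 gives the sufficiency in Theorem 1. For the rest we use resolution of singularities, Bertini's theorem, and the following standard facts, all in characteristic zero.

* **(Bézout)** [15]. The closure of a linear image of a variety $Y$ has degree at most $\deg Y$. The components of the common zero set in $Y$ of polynomials of degree at most $t\geq1$ have total degree at most $t^{\dim Y}\deg Y$.
* **(Wronskian)** Elements $v_1,\dots,v_\rho\in K$ are linearly independent over $\mathcal I$ if and only if $\det(D^{i-1}v_j)\ne0$. In that case their $\mathcal I$-span is annihilated by a monic operator $D^\rho+\theta_1D^{\rho-1}+\dots+\theta_\rho$ with $\theta_i\in K$.
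* **(Kawamata–Viehweg)** [16, Theorem 2.64]. Let $W$ be smooth and projective, with canonical divisor $\omega_W$. Let $L$ be a divisor with $L\sim_{\mathbb Q}\omega_W+N+\Theta$, where $N$ is nef and big, and $\Theta$ has simple normal crossing support and coefficients in $[0,1)$. Then $H^1(W,L)=0$.

We measure functions by heights. Let $\mathbb F\subseteq k\subseteq K$ with $r_k\ge1$. A **model** over $k$ is a normal projective $k$-variety with function field $K$ on which $x$ defines a morphism to $\mathbb P^n_k$. Let $H$ be the pullback of a hyperplane, and put $\deg L:=L\cdot H^{r_k-1}$ for a divisor $L$. Thus $\deg H=\delta_k$.

Let $V\subset K$ be a finite set or a finite-dimensional $k$-space, containing a nonzero element. Define
$$
\operatorname{ht}_k(V):=-\sum_Z\deg Z\cdot\min_{v\in V}\operatorname{ord}_Z v ,
$$
where $Z$ runs over the prime divisors of a model. Every model maps birationally to the normalization of the projective closure of $Y_k$, and contracted divisors have degree zero. So the height does not depend on the model. It is nonnegative, monotone in $V$, and unchanged when $V$ is multiplied by a nonzero element of $K$. We write $\operatorname{ht}_k(h):=\operatorname{ht}_k(\{1,h\})$.

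**Lemma 2.**

1. *If $V\subseteq H^0(L)$ for a divisor $L$ on a model, then $\operatorname{ht}_k(V)\le\deg L$. In particular, a set of polynomials in $x$ of degree at most $t$ over $k$ has height at most $t\delta_k$.*
2. *If $\Phi$ divides $\Psi\neq0$ in a polynomial ring over $K$, then the height of the set of coefficients of $\Phi$ is at most that of $\Psi$.*
3. *If $k'$ is the algebraic closure of $k$ in $K$, then $\delta_{k'}\le\delta_k$ and $\operatorname{ht}_k\le\delta_k\operatorname{ht}_{k'}$.*
4. *If $1\in V$, then there is a nonzero $Q\in K$ such that $QV$ consists of polynomials in $x$ over $k$ of degree at most $\operatorname{ht}_k(V)+\delta_k$. In particular, $h$ has degree at most $\operatorname{ht}_k(h)+\delta_k$ over $k$.*

These facts are standard, and Appendix A contains a proof. The matrix $M$ enters the degree bounds only through the next lemma.

**Lemma 3.** *Let $p\in K^m$ satisfy (1), with $f\ne0$. Then $r_{\mathcal I}\le\dim G_M$, $\delta_{\mathcal I}\le\delta(M)$, and $\operatorname{ht}_{\mathcal I}(p_i)\le\delta(M)$ for all $i$.*

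*Proof.* Put $z=(x,p)$, so that $Dz=Mz$. Let $O\subseteq\mathbb A^{n+m}_{\mathcal I}$ be the variety with coordinate ring $\mathcal I[z]$.

The Taylor map $\tau=\sum_j t^jD^j/j!$ is a ring homomorphism $K\to K[[t]]$. It fixes $\mathcal I$ and sends $z$ to $e^{tM}z$. By the Wronskian criterion, it sends $\mathcal I$-independent elements to $K$-independent series. Hence the ideal of $O$, after extension of scalars to $K$, consists of the polynomials $\Phi$ with $\Phi(e^{tM}z)=0$.

A polynomial over $K$ vanishes on $G_M$ exactly when it vanishes at the series $e^{tM}$, as one sees by expanding its coefficients in an $\mathbb R$-basis of $K$. Thus, over $K$, the variety $O$ is the closure of the image of $G_M$ under the linear map $g\mapsto gz$. It follows that $\dim O\le\dim G_M$ and $\deg O\le\delta(M)$. Since $Y_{\mathcal I}$ is the closure of a projection of $O$, the first two claims follow.

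Choose a model over $\mathcal I$ on which $z$ also defines a morphism to $\mathbb P^{n+m}$, with hyperplane class $H'$. Both $H$ and $H'$ are nef. The class $H'-H$ is effective, because the linear system of $(1,x)$ is contained in that of $(1,z)$. With $r=r_{\mathcal I}$, we obtain
$$
\operatorname{ht}_{\mathcal I}(p_i)\le H'\cdot H^{r-1}\le (H')^{r}=\deg O\le\delta(M). \qquad ∎
$$

If $f=0$, we take $s=n$ and $h_j=x_j$, and both theorems are immediate. From now on $f\neq0$, so that $r_{\mathcal I}\ge1$. Given a field $k$ of first integrals that have already been found, we construct one more as follows.

1. From a first integral of uncontrolled degree, we obtain a space of functions of controlled height. Its dimension over $k$ is as large as we like, while its rank over $\mathcal I$ stays bounded.
2. From such a space, we extract a new first integral of controlled height.
3. We repeat this at most $n$ times.

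In Steps 1 and 2, $k$ is a field with $\mathbb F\subseteq k\subsetneq\mathcal I$ that is algebraically closed in $K$.

### 3.1 Step 1: Many Functions with Small Rank on Trajectories

Put
$$
\rho:=\big(2\delta_{\mathcal I}(\delta_{\mathcal I}+n)+1\big)^n .
$$

**Proposition 4.** *For every integer $\nu\ge1$ there is a $k$-subspace $V\subset K$ with $1\in V$ and*
$$
\dim_kV=\nu,\qquad \dim_{\mathcal I}\mathcal IV\le\rho,\qquad \operatorname{ht}_k(V)\le\nu+\delta_k+2\delta_k(\delta_k+n).
$$

*Proof.* Choose any $g\in\mathcal I\setminus k$, and write it as a quotient of coprime forms of degree $\mu$ on $\mathbb P^n$. We have no control over $\mu$. Choose projective $\mathbb F$-varieties with function fields $k$ and $\mathcal I$.

By resolution of singularities, there is a birational morphism $W\to\mathbb P^n$, with $W$ smooth and projective, such that:

* the exceptional divisor $\sum_iE_i$ has simple normal crossings;
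* the map $g$ and the maps to the two chosen varieties are morphisms on $W$.

Let $H$ be the pullback of a hyperplane, and let $B$ be the class of a fiber of $g:W\to\mathbb P^1$. Then
$$
\mu H\sim B+E,\qquad \omega_W\sim-(n+1)H+\sum_i e_iE_i,\quad e_i\ge1. \tag{4}
$$
Here $E$ is the fixed part of the pencil. It is effective and supported on $\sum_iE_i$, because the two forms are coprime.

Let $W_k$ and $W_{\mathcal I}$ be the generic fibers of the maps to the two chosen varieties. They are smooth, geometrically integral models over $k$ and $\mathcal I$. Their canonical classes are the restrictions of $\omega_W$, and $\sum_iE_i$ restricts to a simple normal crossing divisor on each. They consist of the points of $W$ whose local rings contain $k$ and $\mathcal I$, respectively. Therefore, for every divisor $L$ on $W$,
$$
H^0(W_k,L)\subseteq H^0(W_{\mathcal I},L)\subseteq K. \tag{5}
$$

For a positive integer $\lambda$, to be chosen below, put
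$$
L:=\omega_W+(n+\lambda)H-\Big\lfloor\frac\lambda\mu E\Big\rfloor\ \sim_{\mathbb Q}\ \omega_W+nH+\Theta+\frac\lambda\mu B, \tag{6}
$$
where $\Theta$ is the fractional part of $\frac\lambda\mu E$.

*An estimate on both fibers.* Consider either generic fiber. Let $r$ be its dimension and $\delta=\deg H$. The intersection $\Gamma$ of $r-1$ general hyperplane sections is a smooth, geometrically irreducible curve. It is birational to a projective curve of degree $\delta$, so its genus $\gamma$ satisfies $2\gamma-2\le\delta(\delta-3)$. By adjunction,
$$
\deg\omega_W=2\gamma-2-(r-1)\delta\le\delta(\delta-3).
$$
By (4),
$$
0\le\deg\Theta\le\sum_i\deg E_i\le\deg\omega_W+(n+1)\delta .
$$
Together these give
$$
\deg(\omega_W+nH+\Theta)\le2\delta(\delta+n). \tag{7}
$$
This bound is independent of $g$ and $\lambda$.

*Few sections on $W_{\mathcal I}$.* Since $g\in\mathcal I$, the class $B$ is trivial on $W_{\mathcal I}$. By (6) and (7), the degree of $L$ there is at most $t:=2\delta_{\mathcal I}(\delta_{\mathcal I}+n)$.

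Extend scalars to an algebraic closure, and choose a point at which the map to $\mathbb P^n$ is a local isomorphism onto its image. The multiplicity of an effective projective cycle at a point is at most its degree. So a nonzero section of $L$ vanishes to order at most $t$ at this point, and sections are determined by their $t$-jets. Hence
$$
\dim_{\mathcal I}H^0(W_{\mathcal I},L)\le(t+1)^n=\rho. \tag{8}
$$

*Many sections on $W_k$.* Now let $r=r_k$, and take degrees on $W_k$. Since $g$ is transcendental over $k$, we have $\deg B>0$. By (4), $\deg B\le\mu\delta_k$. We can therefore choose $\lambda$ so that
$$
\nu\le\frac\lambda\mu\deg B\le\nu+\delta_k. \tag{9}
$$

Let $W_k=W^{(0)}\supset W^{(1)}\supset\dots\supset W^{(r-1)}=\Gamma$ be successive general hyperplane sections. For $i\le r-2$, on $W^{(i)}$ we have
$$
L-H\sim_{\mathbb Q}\omega_{W^{(i)}}+\Big[(n-1-i)H+\frac\lambda\mu B\Big]+\Theta .
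$$
The bracket is nef and big, because $n-1-i\ge1$ and $B$ is nef. By Bertini's theorem, $\Theta$ still has simple normal crossing support and coefficients in $[0,1)$. The vanishing theorem gives $H^1(W^{(i)},L-H)=0$. Thus every section of $L$ on $W^{(i+1)}$ extends to $W^{(i)}$, and every section on $\Gamma$ extends to $W_k$.

By (6) and (9),
$$
\deg L=2\gamma-2+(n-r+1)\delta_k+\deg\Theta+\frac\lambda\mu\deg B\ \ge\ 2\gamma-1+\nu .
$$
The Riemann–Roch theorem on $\Gamma$ now gives $\dim_kH^0(W_k,L)\ge\nu$.

Choose a $\nu$-dimensional subspace of $H^0(W_k,L)$, and divide it by one of its nonzero elements to obtain $V$. The bound on its rank follows from (5) and (8). The bound on its height follows from Lemma 2(1), (7) and (9). ∎

### 3.2 Step 2: Extraction of a First Integral

**Proposition 5.** *There is $h\in\mathcal I\setminus k$ with $\operatorname{ht}_k(h)\le(2\delta_k\delta_{\mathcal I})^{C_1(n)}$, where $C_1(n)$ depends only on $n$.*

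In this subsection, a number is called *bounded* if it is at most a power of $2\delta_k\delta_{\mathcal I}$ whose exponent depends only on $n$.

Apply Proposition 4 with $\nu:=(n\rho+1)^n+1$. By Lemma 2(4), after multiplying $V$ by an element of $K$, we may assume that it has a basis $P_1(x),\dots,P_\nu(x)$ of polynomials of bounded degree over $k$. We still have $\dim_{\mathcal I}\mathcal IV\le\rho$.

Put $r=r_k$. Reorder the variables so that $x_1,\dots,x_r$ is a transcendence basis of $K$ over $k$. Let $\partial_1,\dots,\partial_r$ be the corresponding $k$-derivations of $K$.

We work with pairs of points, that is, in the ring $S:=K\otimes_kK$. It is a domain, since $k$ is algebraically closed in $K$. Over either factor $K$, it is a localization of a smooth algebra of dimension $r$. The kernel $\Delta$ of the multiplication map $S\to K$ is a maximal ideal of height $r$.

For a prime $\mathfrak p\subset S$ and $\phi\in S$, the differential criterion for the order of vanishing (Zariski–Nagata) reads
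$$
\phi\in\mathfrak p^{j+1}S_{\mathfrak p}\iff(\partial^\alpha\otimes1)\phi\in\mathfrak p\quad\text{for all }|\alpha|\le j. \tag{10}
$$
Indeed, $S_{\mathfrak p}$ is regular, and in characteristic zero suitable $S_{\mathfrak p}$-combinations of the $\partial_i\otimes1$ are dual to a regular system of parameters. By symmetry, (10) also holds with $1\otimes\partial^\alpha$.

For $i=0,\dots,r$, define
$$
J_i:=(K\otimes_kV)\cap\Delta^{i\rho+1}.
$$
This is a vector space over the first factor $K$. Since
$$
\dim_K S/\Delta^{i\rho+1}=\binom{i\rho+r}{r}\le(n\rho+1)^n<\nu,
$$
every $J_i$ is nonzero.

Put $\mathfrak p_0=\Delta$. For $i=1,\dots,r$, choose a prime $\mathfrak p_i\subseteq\mathfrak p_{i-1}$ that is minimal over $J_i$. This is possible because $J_i\subseteq J_{i-1}\subseteq\mathfrak p_{i-1}$. These $r+1$ nested primes have heights in $\{1,\dots,r\}$, so two consecutive ones coincide. Fix $i\geq 1$ with
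$$
\mathfrak p:=\mathfrak p_i=\mathfrak p_{i-1}.
$$

The construction of $\mathfrak p$ does not use $f$. Nevertheless, $\mathfrak p$ is invariant under the derivation $\widehat D:=1\otimes D$, which is well defined because $k\subseteq\mathcal I$.

**Lemma 4.** *We have $\widehat D\,\mathfrak p\subseteq\mathfrak p$.*

*Proof.* Let $\phi\in J_i$. Each $\partial_j\otimes1$ preserves $K\otimes_kV$ and lowers the order along $\Delta$ by at most one. Therefore
$$
(\partial^\alpha\otimes1)\phi\in J_{i-1}\subseteq\mathfrak p\qquad\text{for }|\alpha|\le\rho .
$$
By (10), $\phi\in\mathfrak p^{\rho+1}S_{\mathfrak p}$. Hence $\widehat D^j\phi\in\mathfrak p$ for $j\le\rho$.

Since $\dim_{\mathcal I}\mathcal IV\le\rho$, a monic operator in $D$ of order at most $\rho$ annihilates $V$. Acting on the second factor, it annihilates $\phi$. Differentiating this relation repeatedly shows that $\widehat D^j\phi\in\mathfrak p$ for all $j$.

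Thus $J_i$ lies in the kernel of the ring homomorphism
$$
\sum_j \frac{t^j\widehat D^j}{j!}:\ S\to(S/\mathfrak p)[[t]].
$$
This kernel is a $\widehat D$-invariant prime contained in $\mathfrak p$. By the minimality of $\mathfrak p$ over $J_i$, it equals $\mathfrak p$. ∎

Let $Z\subset Y_k\times_kY_k$ be the subvariety defined by $\mathfrak p\cap(k[x]\otimes_kk[x])$.

**Lemma 5.** *The degree of $Z$ is bounded.*

*Proof.* For $l>r$, there is an irreducible relation $\chi_l(x_1,\dots,x_r,x_l)=0$ over $k$ of degree at most $\delta_k$. Let $q\in K$ be the product of the nonzero elements $\partial\chi_l/\partial x_l$. By implicit differentiation, each derivation $q\partial_j$ preserves $k[x]$ and raises degrees by at most $n\delta_k$.

Apply (10) to $\Delta$, with derivatives in the second factor. It shows that $\sum_l a_l\otimes P_l$ belongs to $J_i$ if and only if
$$
\sum_{l=1}^\nu a_l\,\mathsf w(P_l)=0
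$$
for every word $\mathsf w$ of length at most $i\rho$ in $q\partial_1,\dots,q\partial_r$.

This is a linear system in $\nu$ unknowns whose entries are polynomials of bounded degree. By Cramer's rule, $J_i$ has a $K$-basis consisting of elements of $k[x]\otimes_kk[x]$ of bounded degree. The ring $S$ is a localization of $k[x]\otimes_kk[x]$, and $\mathfrak p$ is minimal over these elements. So $Z$ is a component of their zero set in $Y_k\times_kY_k$. The latter variety has degree $\delta_k^2$, and Bézout's inequality finishes the proof. ∎

*Proof of Proposition 5.* In the domain $S/\mathfrak p$, identify $K$ with $1\otimes K$, and let $y_j$ be the class of $x_j\otimes1$. The elements $y_1,\dots,y_r$ are algebraically independent over $k$, since the field $K\otimes1$ embeds in $S/\mathfrak p$. They are algebraically dependent over $K$, since $\mathfrak p\ne0$.

Choose a minimal subfamily $y=(y_j)_{j\in\Lambda}$ that is dependent over $K$. Its ideal of relations in $K[T_j:j\in\Lambda]$ is a prime of height one. Let $\Phi$ be a generator, scaled so that one of its coefficients is $1$.

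By Lemma 4, $\widehat D$ induces a derivation of $S/\mathfrak p$. It kills each $y_j$ and agrees with $D$ on $K$. So the polynomial $\Phi^D$, obtained by applying $D$ to the coefficients of $\Phi$, also vanishes at $y$. Its degree is at most that of $\Phi$, so it is a scalar multiple of $\Phi$. The normalized coefficient shows that $\Phi^D=0$. Hence all coefficients of $\Phi$ lie in $\mathcal I$. Since $y$ is independent over $k$, some coefficient $h$ is not in $k$.

It remains to bound the height of $h$. The family $(x_1,\dots,x_r,y)$ has transcendence degree $r+|\Lambda|-1$ over $k$. So the projection of $Z$ to these coordinates is dense in a hypersurface $\Psi=0$, with $\deg\Psi\le\deg Z$. The polynomial $\Psi(x_1,\dots,x_r,T)\in K[T]$ is nonzero and vanishes at $y$, so $\Phi$ divides it. Both $1$ and $h$ are coefficients of $\Phi$. By Lemma 2(1) and (2),
$$
\operatorname{ht}_k(h)\le\delta_k\deg Z ,
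$$
which is bounded by Lemma 5. ∎

### 3.3 Step 3: Iteration

*Proof of Theorem 2.* Let $s$ be the transcendence degree of $\mathcal I$ over $\mathbb F$. Now *bounded* means at most a power of $2\delta_{\mathcal I}$ whose exponent depends only on $n$. We construct $h_1,\dots,h_s$ successively so that, with $K_j:=\mathbb F(h_1,\dots,h_j)$, each $\delta_{K_j}$ is bounded. At the start, $\delta_{K_0}=1$.

Let $j<s$, and let $k$ be the algebraic closure of $K_j$ in $K$. Then $k\subsetneq\mathcal I$ and $\delta_k\le\delta_{K_j}$. Proposition 5 gives $h_{j+1}\in\mathcal I$, transcendental over $K_j$, with $\operatorname{ht}_k(h_{j+1})$ bounded. By Lemma 2(3) and (4),
$$
h_{j+1}=P(x)/Q(x),
$$
where $P$ and $Q$ have coefficients in $K_j$ and degree at most some bounded number $t$.

Extend the scalars of $Y_{K_j}$ to the purely transcendental extension $K_{j+1}$. The resulting variety is integral, and $P-h_{j+1}Q$ does not vanish identically on it. The zero set of this polynomial contains $Y_{K_{j+1}}$, whose dimension is one less. So $Y_{K_{j+1}}$ is a component of that zero set, and
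$$
\delta_{K_{j+1}}\le t\,\delta_{K_j}.
$$
There are at most $n$ steps, so the final exponent depends only on $n$. ∎

*Proof of Theorem 1.* Sufficiency follows from Lemma 1. Conversely, let $p$ be compatible, and take $h_1,\dots,h_s$ from the preceding proof, with $\mathbb F=\mathbb R$.

By Lemma 3, $\delta_{\mathcal I}\le\delta(M)$. The algebraic closure of $K_s$ in $K$ is $\mathcal I$. By Lemmas 2 and 3, each $p_i$ has degree at most $\delta_{K_s}(\delta(M)+1)$ over $K_s$. So, for a suitable $C(n)$, each $h_j$ has degree at most $\beta$ over $K_{j-1}$, and each $p_i$ has degree at most $\beta$ over $K_s$.

In each of these fractions, multiply the numerator and denominator by a common denominator of their coefficients. The coefficients then become polynomials in the relevant $h_j$. This gives an admissible $F$ satisfying (2). Item 2 follows from Lemma 1. ∎

*Proof of Corollary 3.* For item 1, take $h_1,\dots,h_s$ algebraically independent, as in Theorem 1. If $s=0$, then $\deg p\le\beta$. Otherwise, write $h_1=P/Q$ in lowest terms, with $\deg P,\deg Q\le\beta$.

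The time-$t$ flow of $f$ is given by the first $n$ entries of $e^{tM}(x,p(x))$. It is a polynomial map, and so is its inverse, the time-$(-t)$ flow. It therefore preserves coprimality, and it preserves $h_1$. So it multiplies $P$ and $Q$ by a common constant $\chi(t)$. Differentiating at $t=0$ shows that $P$ and $Q$ are eigenfunctions, and at least one of them is nonconstant.

For item 2, we may assume that the quasi-translation $x+p(x)$ has $p\ne0$. Take $\mathbb F=\mathbb C$ and $M=\left[\begin{smallmatrix}0&I_n\\0&0\end{smallmatrix}\right]$. Then $G_M$ is a line, so Lemma 3 gives $\delta_{\mathcal I}=1$ and $s=n-1\ge1$. Apply the preceding argument to the integral $h_1$ of Theorem 2. The flow is $x+tp(x)$, so $\chi(t)$ is a polynomial with $\chi(t)\chi(-t)=1$ and $\chi(0)=1$. Hence $\chi=1$, and $P$ and $Q$ are invariant. ∎

## 4 Conclusion and Outlook

For every matrix $M$, the rational solutions of the inverse problem are given by a nested formula whose degree in $x$ is fixed by $M$. Unbounded degree enters only through polynomials in first integrals, and these polynomials are subject to a pointwise semialgebraic condition. The underlying degree bound holds for all rational vector fields, in terms of the dimension and the degree of the generic trajectory closure.

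Three questions remain open here. The first is to describe which tuples $F$ produce polynomial maps. The second is to find the best degree bound, already for quasi-translations. The third is whether the use of eigenfunctions in place of first integrals allows a bound depending on $n+m$ alone.

## References

[1] H. Yin and X. Chen. Inverse problem for super-linearization with single observable and diagonalizable principal submatrix. arXiv:2611.20486, 2026.

[2] M.-A. Belabbas. Canonical forms for polynomial systems with balanced super-linearizations. arXiv:2212.12054.

[3] M.-A. Belabbas and X. Chen. A sufficient condition for the super-linearization of polynomial systems. *Systems & Control Letters* 179 (2023), 105588.

[4] A. Harshana and M.-A. Belabbas. On the invariance of super-linearization under polynomial automorphisms. arXiv:2503.13849.

[5] P. Gordan and M. Noether. Über die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. *Math. Ann.* 10 (1876).

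[6] M. de Bondt. Quasi-translations and singular Hessians. arXiv:1501.05168.

[7] J. V. Pereira. Vector fields, invariant varieties and linear systems. *Ann. Inst. Fourier* 51 (2001).

[8] P. Bonnet. Minimal invariant varieties and first integrals for algebraic foliations. arXiv:math/0602274.

[9] J. V. Pereira and R. Svaldi. Effective algebraic integration in bounded genus. arXiv:1612.06932.

[10] H. Kadish. Polynomial bounds for invariant functions separating orbits. arXiv:1005.3082.

[11] H. Esnault and E. Viehweg. Sur une minoration du degré d'hypersurfaces s'annulant en certains points. *Math. Ann.* 263 (1983).

[12] L. Ein, O. Küchle and R. Lazarsfeld. Local positivity of ample line bundles. *J. Differential Geom.* 42 (1995).

[13] J.-M. Hwang and J. Keum. Seshadri-exceptional foliations. *Math. Ann.* 325 (2003).

[14] U. Zannier. On composite lacunary polynomials and the proof of a conjecture of Schinzel. *Invent. Math.* 174 (2008).

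[15] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24 (1983).

[16] J. Kollár and S. Mori. *Birational Geometry of Algebraic Varieties*. Cambridge University Press, 1998.

## Appendix A: Proof of Lemma 2

*Item 1.* For each prime divisor $Z$, the number $-\min_{v}\operatorname{ord}_Zv$ is at most the coefficient of $Z$ in $L$, and $\deg Z\ge0$. Polynomials of degree at most $t$ are sections of $tH$.

*Item 2.* By Gauss's lemma for each valuation $\operatorname{ord}_Z$, the height of the coefficient set is additive under products of polynomials. Heights are nonnegative.

*Item 3.* Elements of $k'$ are regular on any normal model over $k$, so that model is also a model over $k'$. Intersection numbers over $k$ are $[k':k]$ times those over $k'$. Hence $\delta_k=[k':k]\delta_{k'}$ and $\operatorname{ht}_k=[k':k]\operatorname{ht}_{k'}$.

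*Item 4.* Put $r=r_k$, $\delta=\delta_k$ and $t=\operatorname{ht}_k(V)$. Let $\widetilde Y$ be the normalization of the projective closure of $Y_k$. General linear forms $\ell_1,\dots,\ell_r$ in $x$ define a finite morphism
$$
\pi=(1:\ell_1:\dots:\ell_r):\widetilde Y\to\mathbb P^r_k
$$
of degree $\delta$. One more general linear form $w$ generates $K$ over $k(\ell)$.

The trace to $k(\ell)$ of a section of $jH$ is a section of $\mathcal O_{\mathbb P^r}(j)$, that is, a polynomial in $\ell$ of degree at most $j$. Let $\chi(T)$ be the minimal polynomial of $w$ over $k(\ell)$. By Newton's identities, its coefficient of $T^{\delta-j}$ is a polynomial in $\ell$ of degree at most $j$. Write
$$
\frac{\chi(T)}{T-w}=\sum_{j<\delta}\theta_jT^j .
$$
Then $\theta_j$ is a polynomial in $(\ell,w)$ of degree at most $\delta-1-j$.

Let $E$ be the common polar divisor of $V$. Since $1\in V$, its degree is $t$. The divisor $\pi_*E$ is defined by a form $q$ of degree $t$, and $\pi^*\pi_*E\ge E$. So $qv$ is a section of $tH$ for every $v\in V$.

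By Euler's formula, the elements $\theta_j/\chi'(w)$ form the basis dual to $1,w,\dots,w^{\delta-1}$ under the trace pairing. Therefore
$$
q\,\chi'(w)\,v=\sum_{j<\delta}\operatorname{Tr}(qvw^j)\,\theta_j .
$$
The right-hand side is a polynomial in $(\ell,w)$, and hence in $x$, of degree at most $t+\delta-1$. We take $Q=q\,\chi'(w)$. ∎
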